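# Global Convergence Bounds from the Hessian Spectrum, Independent of the Number of Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

Anderson mixing with minimal memory inherits the min–max polynomial bound of the conjugate gradient (CG) method near a minimizer. We ask how much of this bound survives far from the minimizer. Let $E\subset[\mu,L]$ be a known compact set with $\mu>0$, and let $f\in C^2(\mathbb R^d)$ have all its Hessian eigenvalues in $E$ at every point. Nothing is assumed about the eigenvectors, the modulus of continuity of the Hessian, or the number of components of $E$.

Suppose that CG halves the error in $k$ steps on every quadratic with spectrum in $E$, and put $B=2+k+\log(L/\mu)$. We give a deterministic method that halves the distance to the minimizer of $f$, from any starting point, with $B^{O(\log B)}$ gradient evaluations and $O(\log B)$ stored vectors. When the CG bound decays fast enough, in a sense made precise below, gradient descent with predetermined step sizes matches it up to an absolute constant. Both results hold in exact arithmetic and are independent of $d$. They rest on an approximate spectral decomposition of nonlinear gradient maps.

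## 1 Introduction

Krylov methods respond to the whole spectrum of a problem, and not only to its condition number. This is a main reason for using Anderson mixing (AM) in optimization. Wei, Bao, Liu and Yang [1] showed that one vector pair is enough to keep this property. Their Min-AM method is equivalent to CG on quadratics. On a general function, its restarted version obeys the CG polynomial bound up to a second-order remainder, provided that it starts close enough to the minimizer [1, Theorem 6].

That analysis leaves open whether the spectrum helps outside the region where the function is nearly quadratic. There are two obstacles. First, the eigenvectors can turn as the iterate moves, so an error component that has been removed can return. Second, a set on which CG is fast can have many components of very different lengths, with short ones crowding around long ones. An argument that loses a constant factor per cluster can then be exponentially worse than CG.

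In this paper, we give global bounds that depend on the spectral set only through its CG complexity and the logarithm of its condition number. Throughout, the objective is $C^2$ and its Hessian spectrum lies in a known compact set $E\subset(0,\infty)$ on all of $\mathbb R^d$. The contributions are as follows.

- For every such $E$, the cost of halving the error is at most quasi-polynomial in the corresponding cost for quadratics and in $\log(L/\mu)$ (Theorem 2).
- If the CG bound reaches accuracy $\varepsilon\le(2kL/\mu)^{-C_0k}$ in $k$ steps, then $O(k)$ gradient steps reach that accuracy on the whole nonlinear class. Here $C_0$ and the implied constant are absolute (Theorem 1 and Corollary 1).
- If a monic polynomial is small enough on $E$, then every gradient map of the class has approximate spectral projectors. The error of each projector is a fixed power of the length of its own interval (Theorem 3).

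We do not prove a polynomial bound for every $E$. That question remains open.

**Related work.** The nonlinear results of [1, 2] for restarted AM are local, as is that of [4] for cyclical step sizes. Oymak [5] proves a global bound for two clusters, assuming a fixed pair of subspaces with small coupling.

The closest work is that of Kelner et al. [3]. They treat sums of $m$ functions on fixed, mutually orthogonal, unknown subspaces, with condition numbers $\kappa_i$. They obtain $O(\prod_i\sqrt{\kappa_i}\,\log^{m-1}(L/\mu)\log(1/\varepsilon))$ gradient evaluations, with $m$ treated as a constant. Their bound is sharper than ours for fixed $m$ on that class. Ours needs no invariant subspaces and has no factor exponential in $m$. Su, Zhang and Zhao [6] study the related setting of a Hessian spectrum confined to two intervals that avoid zero.

Several of our tools are classical. The rigidity of maps whose Jacobians are nearly isometric goes back to John [10], and one step of our proof adapts the interpolation inequality for smooth functions [11]. Stable orderings of Richardson steps are due to Lebedev and Finogenov [13], and the van der Corput ordering appears in [12]. We also use proximal steps [14] and Frostman's construction of measures [15].

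**Notations.** $|\cdot|$ is the Euclidean norm of a vector or the length of an interval, and $\kappa=L/\mu$. The letters $C$ and $\alpha$ denote large and small positive absolute constants. We write $Kv$ for $K(v)$ even when the map $K$ is nonlinear.

## 2 The spectral model

For a compact set $E\subset\mathbb R$, let $\mathcal F(E)$ be the class of functions $f\in C^2(\mathbb R^d)$, in any dimension $d$, such that every eigenvalue of $\nabla^2f(x)$ lies in $E$ for every $x$. If $E\subset[\mu,L]$ with $\mu>0$, then $f$ has a unique minimizer $x^*$. For $0<\varepsilon<1$, define the CG complexity

$$k_E(\varepsilon)=\min\{\deg p:\ p(0)=1,\ \max_{t\in E}|p(t)|\le\varepsilon\}.$$

A *span method* keeps its iterates in $x_0$ plus the span of the previous gradients. Every span method needs $k_E(\varepsilon)$ gradients to guarantee $|x-x^*|\le\varepsilon|x_0-x^*|$ on the quadratics in $\mathcal F(E)$. The reason is that a min–max polynomial is also optimal in mean square for some finitely supported measure on $E$; see [7, 8].

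We may take an optimal polynomial of the form

$$p(t)=\prod_j(1-t/t_j),\qquad t_j\in[\mu,L].\tag{1}$$

Indeed, $|1-t/t_j|=t\,|1/t-1/t_j|$. Replacing $1/t_j$ by the nearest point of $[1/L,1/\mu]$ does not increase this quantity on $E$.

## 3 The mixing methods

### 3.1 The basic scheme

Let $t_1\le\dots\le t_n$ lie in $[\mu,L]$. Let $\varphi(0),\varphi(1),\ldots=0,\frac12,\frac14,\frac34,\frac18,\ldots$ be the binary van der Corput sequence. The basic scheme is the mixing step of AM with no history:

$$x_{i+1}=x_i-\beta_i\nabla f(x_i),\qquad \beta_i=1/t_{\lfloor n\varphi(i)\rfloor+1}.\tag{2}$$

**Theorem 1.** *There are absolute constants $C_0\ge1$ and $\alpha_0>0$ with the following property. Let $E\subset[\mu,L]$ be compact, with $\mu>0$, and suppose that*

$$\max_{t\in E}\prod_{j=1}^n\frac{|t-t_j|}{L}\le e^{-n\omega},\qquad \omega\ge C_0\log(2n\kappa).$$

*Then for every $f\in\mathcal F(E)$, every $x_0$ and every $i\ge0$, the iterates (2) satisfy*

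$$|x_i-x^*|\le e^{-\alpha_0\omega(i-72n)}|x_0-x^*|.$$

**Corollary 1.** *Let $E\subset[\mu,L]$ be compact, with $\mu>0$. In each of the following cases, a scheme (2) reduces the distance to $x^*$ by the factor $\varepsilon$ on all of $\mathcal F(E)$.*

*(i) If $k=k_E(\varepsilon)$ satisfies $\varepsilon\le(2k\kappa)^{-C_0k}$, then $Ck$ steps suffice. This is optimal among span methods up to an absolute constant.*

*(ii) Suppose that $E$ is covered by $m$ intervals of lengths $Le^{-\ell_i}$, with $\ell_i>0$. If $\omega=(\sum_i1/\ell_i)^{-1}\ge2C_0\log(4m\kappa)$, then $C(m+\omega^{-1}\log(1/\varepsilon))$ steps suffice.*

The proofs are in App.**Remark 1.** Part (ii) imposes no separation between the intervals and no comparability of their lengths.

### 3.2 The nested scheme

For a general set $E$, we apply the basic scheme to a sequence of proximal problems. Choose shifts

$$L=\lambda_0>\lambda_1>\dots>\lambda_D>\lambda_{D+1}=0.$$

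The procedure at level $i$ is designed to halve the distance to the minimizer of any $\psi\in\mathcal F(E+\lambda_i)$.

**Algorithm 1.** $\mathrm{Halve}(i,\psi,z)$

1. If $i=0$, return $z-\frac{2}{3L}\nabla\psi(z)$.
2. For $j=0,\dots,N_i-1$:
   - set $\widetilde\psi=\psi+\frac12(\lambda_{i-1}-\lambda_i)|\cdot-z|^2$ and $y=z$;
   - repeat $y\leftarrow\mathrm{Halve}(i-1,\widetilde\psi,y)$ a total of $T_i$ times;
   - set $z\leftarrow z+\beta_{i,j}(y-z)$.
3. Return $z$.

**Theorem 2.** *Let $E\subset[\mu,L]$ be any nonempty compact set with $\mu>0$, and put $B=2+k_E(1/2)+\log\kappa$. The parameters of Algorithm 1 can be chosen, depending only on $E,\mu,L$, so that the following holds. For every $f\in\mathcal F(E)$, every $x_0$ and every $\varepsilon\le1/2$, repeated calls to $\mathrm{Halve}(D+1,f,\cdot)$ produce $x$ with $|x-x^*|\le\varepsilon|x_0-x^*|$. They use at most*

$$B^{C\log B}\log(1/\varepsilon)$$

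*gradient evaluations and store at most $C\log B$ vectors.*

The proof is in Appendix C.

**Remark 2.** The number of components of $E$ does not enter the bound. If $k_E(1/2)$ is polylogarithmic in $\kappa$, then the cost per halving is $\exp(O((\log\log\kappa)^2))$. The bound from the condition number alone is $O(\sqrt\kappa)$.

The $C^2$ assumption cannot be replaced by a condition that holds almost everywhere.

**Proposition 1.** *Let $\kappa=n(n+1)$. There is a strongly convex function on $\mathbb R^n$ with Lipschitz gradient, whose Hessian spectrum lies in $\{1,\kappa\}$ almost everywhere, on which every span method started at $0$ needs more than $n/4$ gradients to halve the error.*

Here $k_{\{1,\kappa\}}(1/2)\le2$. The proof is in Appendix D.

### 3.3 An approximate spectral decomposition

The convergence theorems follow from a structural result. For an interval $J\subset[0,1]$, let $c_J$ be its center and put

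$$\ell_J=3+\log(1/|J|).$$

**Theorem 3.** *There are absolute constants $C_1\ge1$ and $\alpha_1\in(0,1]$ with the following property. Let $E\subset[0,1]$ be compact and $t_1,\dots,t_n\in[0,1]$. Suppose that $\prod_j|t-t_j|\le e^{-n\omega}$ on $E$, with $\omega\ge C_1\log(2n)$. Then $E$ is covered by at most $n$ disjoint intervals $J\subset[0,1]$ satisfying*

$$\frac\omega3\le\ell_J\le n\omega+3,\qquad \frac1n\sum_{j=1}^n\min\Big\{\ell_J,\log\frac1{|c_J-t_j|}\Big\}\ge\frac\omega3.\tag{3}$$

*For every $F\in\mathcal F(E)$, with $G=\nabla F$ and $G(0)=0$, there are maps $\Pi_J:\mathbb R^d\to\mathbb R^d$ such that, for all $r>0$, $|v|,|w|\le r$ and $|s|\le1$:*

*(i) $|\Pi_Jv|\le32n\omega r$ and $|\Pi_J(sv-w)-s\Pi_Jv+\Pi_Jw|\le e^{-\alpha_1\ell_J}r$;*

*(ii) $|\Pi_JGv-c_J\Pi_Jv|\le e^{-\alpha_1\ell_J}r$;*

*(iii) $|v-\sum_J\Pi_Jv|\le e^{-\alpha_1\omega}r$.*

*Moreover, for all $x,y$,*

$$\big|F(x)-F(y)-\tfrac12\langle Gx+Gy,x-y\rangle\big|\le e^{-\alpha_1\omega}|x-y|^2.\tag{4}$$

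The proof is in Appendix A.

**Remark 3.** It is essential that the errors in (i) and (ii) depend on $\ell_J$. A very short interval is then almost unaffected by the nonlinearity that a long interval permits, so the scheme (2) can visit it rarely.

## 4 Examples

**Turning eigenvectors.** Let $A$ be symmetric with spectrum in the interior of $E$, and let $Z$ be skew-symmetric of norm one. Put

$$f(x)=\tfrac12x^{\mathrm T}e^{\vartheta(x)Z}Ae^{-\vartheta(x)Z}x,\qquad \vartheta(x)=\delta\log(1+|x|^2).$$

We have $|\nabla\vartheta|\le C\delta/|x|$ and $\|\nabla^2\vartheta\|\le C\delta/|x|^2$. Hence the Hessian is within $C\delta\|A\|$ of $e^{\vartheta Z}Ae^{-\vartheta Z}$, and $f\in\mathcal F(E)$ for small $\delta$. The angle $\vartheta$ is unbounded. For suitable $Z$, a direction of smallest curvature at one point becomes a direction of nearly largest curvature at another.

**Two wide clusters and many short ones.** For $\kappa\ge4$, let $E$ consist of $[1,2]$, $[\kappa/2,\kappa]$, and any $m$ subintervals of $[1,\kappa]$ of length at most $\kappa^{-m-1}$, with centers $c_i$. The polynomial

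$$(1-t/2)(1-t/\kappa)^{\lceil(m+2)\log_2\kappa\rceil}\prod_{i=1}^m(1-t/c_i)$$

is bounded by $1/2$ on $E$. For $m$ polylogarithmic in $\kappa$, Theorem 2 gives $\exp(O((\log\log\kappa)^2))$ gradients per halving. In contrast, a factor $\log^m\kappa$ already exceeds $\kappa$ when $m\ge\log\kappa$ and $\kappa$ is large.

## 5 Conclusion

For strongly convex $C^2$ functions, a global constraint on the Hessian eigenvalues is enough to transfer Krylov bounds from quadratics to the nonlinear class. The loss is at most quasi-polynomial in the CG complexity and $\log\kappa$ for every spectral set. It is an absolute constant in the regime of Corollary 1(i). Neither statement depends on the number of clusters.

## A Details of the spectral decomposition

We first choose a cover in which each interval is far from all intervals that are not much shorter. We then construct the projectors, starting with the shortest intervals.

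Put $M=16n\omega$. An absolute integer $b\ge2$ will be fixed in Section A.5, and $C_1$ is chosen after $b$. By taking $C_1$ large, we may assume that $M$ and $\omega/\log M$ exceed any given absolute constant.

### A.1 The cover

Let $Z=\{t\in[0,1]:\prod_j|t-t_j|\le e^{-n\omega}\}$, so that $E\subset Z$. Since all roots are real, each component of $Z$ contains a root. Since each factor is at most one, each component has length at least $e^{-n\omega}$.

For $Y\subset[0,1]$, let $\mathcal H(Y)$ be the infimum of $\sum\ell_I^{-2}$ over finite covers of $Y$ by closed subintervals of $[0,1]$. A point has cost zero. The cost $\ell_I^{-2}$ is an increasing concave function of $|I|$, so two intersecting intervals can be merged at no extra cost. Hence $\mathcal H(Z)$ is attained by a family $\mathcal J$ of at most $n$ disjoint intervals, each the hull of consecutive components of $Z$. Let $E_*$ be their union.

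**Lemma 1.** *Every $J\in\mathcal J$ satisfies (3). If $I\ne J$ belong to $\mathcal J$ and $\ell_J\le b\ell_I$, then*

$$\operatorname{dist}(I,J)\ge4|I|\exp(\ell_I/(8b^2)).$$

*Proof.* Optimality gives $\mathcal H(Z\cap J)=\ell_J^{-2}$. By subadditivity, $t\mapsto\ell_J^2\mathcal H(Z\cap J\cap[0,t])$ is the distribution function of a probability measure $\pi$ on $Z\cap J$, and $\pi(I)\le(\ell_J/\ell_I)^2$ for every interval $I$. Therefore

$$\int\log\frac1{|t-t_j|}\,d\pi(t)\le\int_0^\infty\min\{1,\ell_J^2/s^2\}\,ds=2\ell_J.$$

If $|c_J-t_j|\ge|J|$, the integral is also at most $\log(2/|c_J-t_j|)$. In either case it is at most $2d_j+6$, where $d_j$ is the minimum appearing in (3). Summing over $j$ gives $n\omega\le2\sum_jd_j+6n$. This proves the second part of (3), which implies $\ell_J\ge\omega/3$. The upper bound on $\ell_J$ follows from $|J|\ge e^{-n\omega}$.

Now let $H$ be the hull of $I\cup J$. Optimality gives $\ell_H^{-2}\ge\ell_I^{-2}+\ell_J^{-2}$. Since $(1+x)^{-1/2}\le1-\frac14\min\{1,x\}$, we obtain

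$$\ell_I-\ell_H\ge\ell_I/(4b^2),\qquad \ell_J-\ell_H\ge M^{-2}.$$

It follows that

$$\operatorname{dist}(I,J)=|H|-|J|-|I|\ge\frac{|H|}{2M^2}-|I|\ge|I|\Big(\frac{e^{\ell_I/(4b^2)}}{2M^2}-1\Big).$$

This proves the claim, because $\ell_I/\log M$ is large. ∎

Define the *class* of $I$ by $a(I)=\lfloor\log_b\ell_I\rfloor$. Put $\eta_a=\exp(-b^{a-2}/16)$, so that $\eta_{a+1}=\eta_a^b$.

For $I$ of class $a$, let $h=|I|/\eta_a$. We claim that there is $h_I\in[h,2h]$ such that

$$|I|\le\eta_ah_I,\qquad \operatorname{dist}(I,J)\ge2h_I/\eta_a\quad\text{if }J\ne I,\ a(J)\le a,\tag{5}$$

$$\operatorname{dist}(c_I\pm h_I,E_*)\ge h_I/M.\tag{6}$$

Every choice satisfies (5), by Lemma 1. The same lemma shows that an interval of higher class within distance $3h$ of $I$ has length at most $h/(8n)$. Choose $h_I$ at distance at least $h/(4n)$ from all the numbers $|c_J-c_I|$. This excludes at most half of $[h,2h]$ and gives (6). We also have $e^{-M}\le h_I\le\eta_a/2$.

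### A.2 Resolvents and approximate linearity

Let $F\in\mathcal F(E_*)$ and $G=\nabla F$, with $G(0)=0$. A *chord at $x$* is a pair $(u,g)$ with

$$g=G^xu:=G(x+u)-Gx.$$

We use Hadamard's theorem [9, Section 5.3]: a $C^1$ self-map of $\mathbb R^d$ whose Jacobians have uniformly bounded inverses is a diffeomorphism. For real $z\notin E_*$ and $\rho\ne0$, we can therefore define the *resolvent* $R^x_{z,\rho}$ by

$$R^x_{z,\rho}w=u\quad\Longleftrightarrow\quad G^xu-zu=\rho w.$$

Its Jacobians are $\rho(\nabla^2F-z)^{-1}$, which are symmetric. So it is a gradient map with Lipschitz constant at most $|\rho|/\operatorname{dist}(z,E_*)$. In particular, every chord satisfies

$$|g-zu|\ge\operatorname{dist}(z,E_*)|u|.\tag{7}$$

We call the maps $G^x$ and $R^x_{z,\rho}$ *charts based at $x$*. Their *symbols* are $\chi(t)=t$ and $\chi(t)=\rho/(t-z)$, respectively. If $K$ is a chart, then $K(w+\cdot)-Kw$ is the same chart with another base. That base is $x+w$ in the first case and $x+Kw$ in the second.

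For a gradient map $K$ with $K(0)=0$, let $\Psi_K$ be its potential with $\Psi_K(0)=0$. Define

$$\tau_K(v,w)=\Psi_K(v)-\Psi_K(w)-\tfrac12\langle Kv+Kw,v-w\rangle.$$

We call $K$ *$\delta$-linear* if $|\tau_K(v,w)|\le\delta|v-w|^2$ for all $v,w$.

**Lemma 2.** *Let $K$ be $\delta$-linear and $|v|,|w|\le r$. Then*

$$|\langle Kv,w\rangle-\langle v,Kw\rangle|\le12\delta r^2.\tag{8}$$

*If $H\ge1$, $|w_0|\le e^Hr$ and $e^{-H}\le|t|\le e^H$, then*

$$|K(w_0+tv)-Kw_0-tKv|\le C\delta H|t|r.\tag{9}$$

*Proof.* We have

$$\tau_K(v,w)+\tau_K(w,0)+\tau_K(0,v)=\tfrac12\big(\langle Kv,w\rangle-\langle v,Kw\rangle\big),$$

which gives (8). Pair $K(sv+s'w)-sKv-s'Kw$ with a vector of norm $r$, and apply (8) three times. This shows that its norm is at most $C\delta r$ for $|s|,|s'|\le2$.

The map $K_0=K(w_0+\cdot)-Kw_0$ is also $\delta$-linear. Hence $K_0(tv)/t$ changes by at most $C\delta r$ when $t$ is multiplied by a factor of modulus in $[1/2,2]$. After $O(H)$ such changes, we reach $t=e^H$. At that scale, approximate additivity gives $|K_0(e^Hv)-K(e^Hv)|\le C\delta e^Hr$. Returning to $t=1$ with $K$ in the same way proves (9). ∎

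The pairing argument shows more generally that any approximately symmetric map is approximately linear. We use this fact below without further comment.

For $J\in\mathcal J$, define

$$P_J^{x,\pm}=R^x_{c_J\mp h_J,\ \pm h_J},\qquad P_J^x=P_J^{x,+},\qquad P_J=P_J^0.$$

These maps are $M$-Lipschitz by (6). For every chord $(u,g)$ at $x$,

$$P_J^{x,\pm}\Big(u\pm\frac{g-c_Ju}{h_J}\Big)=u.\tag{10}$$

**Error convention.** Fix a radius $r>0$ and a number $\eta\in[e^{-M},M^{-C_*}]$, where $C_*$ is a sufficiently large absolute constant. A quantity is *small* if it is at most $M^C\eta^\alpha$. For vectors, $X\approx Y$ means that $|X-Y|/r$ is small. For scalars, it means that $|X-Y|/r^2$ is small, and $\lesssim$ is the one-sided version. Free vectors have norm at most $M^Cr$, unless another bound is stated.

The constants $C,\alpha$ do not depend on $b$ or $C_*$, and they change only a bounded number of times. Indeed, all sums have at most $M$ terms, and each of the two inductions below restores its hypotheses with the same constants.

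A chart is *admissible for $J$* if its base satisfies $|x|\le e^{M^3}r$ and, in the case of a resolvent,

$$|z|\le e^M,\qquad e^{-M^2}\le|\rho|\le M\operatorname{dist}(z,E_*),\qquad h_J\le M^3|z-c_J|.\tag{11}$$

Such a chart is $M$-Lipschitz.

**Lemma 3.** *Suppose that $P_J$ is $\delta$-linear with $\delta$ small, and that $P_Jv\approx v$. Let $K$ be admissible for $J$, and put $\chi=\chi(c_J)$. Then, for $|s|\le1$,*

$$K(w+sv)\approx Kw+s\chi v,\qquad \langle Kw,v\rangle\approx\chi\langle w,v\rangle,\qquad \tau_K(w-v,0)\approx\tau_K(w,0).$$

*Proof.* Let $K'=K(w+\cdot)-Kw$, and let $x'$ be its base. We show that $K'(sv)\approx s\chi v$. The Lipschitz bound settles the case $|s|<e^{-M}$, so assume $|s|\ge e^{-M}$.

Put $t=s\chi$ if $K$ is a resolvent, and $t=s$ otherwise. Apply (9) to $P_J$ with $H=2M^3$. It gives $u:=P_J^{x'}(tv)=tv'$ with $v'\approx v$. By (10), the corresponding chord at $x'$ has

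$$g=c_Jtv'+h_Jt(v-v').$$

If $K=G^x$, then $u\approx sv$ and $K'u=g\approx sc_Jv$, as required. If $K$ is a resolvent, then (11) gives

$$\frac{g-zu}\rho=sv'+\frac{sh_J}{c_J-z}(v-v')\approx sv.$$

The map $K'$ sends this vector to $u\approx s\chi v$. This proves the first relation.

Next, compute $\Psi_K(w+v)-\Psi_K(w)-\Psi_K(v)$ in two ways:

$$\int_0^1\langle K(w+sv)-K(sv),v\rangle\,ds=\int_0^1\langle K(sw+v)-K(sw),w\rangle\,ds.$$

By the first relation, the two sides are approximately $\langle Kw,v\rangle$ and $\chi\langle v,w\rangle$. This proves the second relation.

Finally, $\Psi_K(w-v)\approx\Psi_K(w)-\langle Kw,v\rangle+\chi|v|^2/2$. Substituting this and the first two relations into the definition of $\tau_K$ proves the third. ∎

### A.3 The inductive statement

**Proposition 2.** *There are absolute constants $\alpha_2\in(0,1]$ and $b\ge2$ for which the following holds. Let $F\in\mathcal F(E_*)$ with $\nabla F(0)=0$. There are maps $\Pi_J$, $J\in\mathcal J$, such that, with $\delta_J=\eta_{a(J)}^{\alpha_2}$ and for all $r>0$ and $|v|,|w|\le r$:*

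*(H1) $P_J$ is $\delta_J$-linear.*

*(H2) We have $|\Pi_Jv|\le2Mr$ and*

$$|\langle\Pi_Jv,w\rangle-\langle v,\Pi_Jw\rangle|\le\delta_Jr^2,\qquad |P_J\Pi_Jv-\Pi_Jv|\le\delta_Jr.$$

*(H3) The map $Q_a=\mathrm{id}-\sum_{a(J)\ge a}\Pi_J$ satisfies*

$$|Q_aQ_av-Q_av|\le\eta_a^{\alpha_2}r,\qquad |P_JQ_av|\le\eta_a^{\alpha_2}r\quad\text{if }a(J)\ge a.$$

We use downward induction on $a$, for all $F$ simultaneously. Above the highest class, there is nothing to prove. Fix $a$, not smaller than the lowest class minus one, and assume the statement for the classes above $a$. We call the intervals of those classes *removed*, and the others *remaining*.

Put $\eta=\eta_a$ and $Q=Q_{a+1}$. We will choose $b\alpha_2\ge1$, so every error coefficient in the inductive hypothesis is at most $\eta$.

The map $Q$ is approximately symmetric, linear and idempotent. Thus $|Qw|^2\approx\langle w,Qw\rangle$. For $|w|\le r$, it follows that $|Qw|$ exceeds $r$ by at most a small multiple of $r$.

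Let $K$ be admissible for all removed intervals. Apply Lemma 3 to vectors in the range of $\Pi_J$, and use the approximate symmetry of $\Pi_J$. We obtain

$$\Pi_JKw\approx\chi(c_J)\Pi_Jw,\qquad QKw\approx KQw,\qquad \tau_K(Qw,0)\approx\tau_K(w,0).\tag{12}$$

For the middle relation, note that both sides are approximately $Kw-\sum_J\chi(c_J)\Pi_Jw$.

### A.4 Approximate eigenvectors in the range of $Q$

In this section, "admissible" means admissible for every removed interval. The first two conditions in (11) and the bound on the base are always required.

**Lemma 4.** *There is an absolute $\alpha_3\in(0,1/4]$ with the following property. Let $K=R^x_{z,\rho}$ be admissible, let $\sigma=\pm1$, and let $\eta^{\alpha_3}\le\theta\le1$ and $\theta\le\lambda_0\le2$. Suppose that, for some $|w|\le r$,*

$$\sigma\Psi_K(Qw)-\tfrac12\lambda_0|Qw|^2\ge\theta r^2.$$

*Then there are a real $\lambda$ with $\sigma\lambda\ge\lambda_0$ and a chord $(u,g)$ at $x$ such that*

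$$|u|\ge\frac{\theta^2r}M,\qquad |Qu-u|\le\eta^{2\alpha_3}|u|,\qquad \Big|g-\Big(z+\frac\rho\lambda\Big)u\Big|\le\eta^{2\alpha_3}|\rho||u|.$$

*Proof.* Let $\Theta(v)=\sigma\Psi_K(v)-\lambda_0|v|^2/2$. Its gradient is $2M$-Lipschitz. Put $\Theta^*=\sup_{|w|\le r}\Theta(Qw)$, so that $\Theta^*\ge\theta r^2$.

Choose $w$ that comes within $\eta r^2$ of this supremum, and let $v$ be the projection of $Qw$ onto the ball of radius $r$. Then $Qv\approx v$ and $\Theta(v)\approx\Theta^*$.

Let $v^+$ be the projection of $v+\nabla\Theta(v)/(2M)$ onto the same ball. Thus

$$v^+=s\big(v+\nabla\Theta(v)/(2M)\big)\quad\text{for some }s\in[1/2,1].$$

By (12), $Qv^+\approx v^+$, and hence $\Theta(v^+)\lesssim\Theta^*$. On the other hand, a projected gradient step satisfies $\Theta(v^+)\ge\Theta(v)+M|v^+-v|^2$. Therefore $v^+\approx v$, which means that

$$Kv\approx\lambda v,\qquad \sigma\lambda=\lambda_0+2M(1/s-1)\ge\lambda_0.$$

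Take the chord $u=Kv$, $g=zu+\rho v$. Then $Qu\approx u$ and

$$g-(z+\rho/\lambda)u=(\rho/\lambda)(\lambda v-Kv).$$

All errors so far have the form $M^C\eta^\alpha$, with constants independent of $\theta$. Take $\alpha_3=\min\{\alpha/6,1/4\}$. Since $\Theta(v)\le M|v|^2$, we have $|v|^2\ge\theta r^2/(2M)$, and so $|u|\ge\theta^2r/M$. Both relative errors in the statement are then at most $M^{C+1}\eta^\alpha\theta^{-3}\le\eta^{2\alpha_3}$. ∎

The next lemma shows that the removed intervals contribute no approximate eigenvalues on the range of $Q$. The proof repeatedly doubles the spectral resolution. Each step constructs a new vector by Lemma 4, so the errors do not accumulate.

**Lemma 5.** *Let $|\gamma|\le2$ and $e^{-3M}\le\zeta\le1$. Suppose that a chord $(u,g)$ at $x$ satisfies $u\ne0$, $|x|\le e^{M^2}|u|$, and*

$$|Qu-u|\le M^{-3}|u|,\qquad |g-\gamma u|\le\zeta|u|.\tag{13}$$

*Then a remaining interval lies within $3M^3\zeta$ of $\gamma$.*

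*Proof.* Suppose not. For $i\le\lfloor3M\rfloor$, we construct chords $(u_i,g_i)$ at $x$ and numbers $\gamma_i$ that satisfy (13) with $\zeta_i=2^{-i}\zeta$, and such that

$$|\gamma_{i+1}-\gamma_i|\le M^3\zeta_i,\qquad |u_{i+1}|\ge M^{-5}|u_i|.$$

The data in the statement give the case $i=0$. These bounds keep $\gamma_i$ at distance at least $M^3\zeta$ from the remaining intervals. They also give $|x|\le e^{M^3}|u_i|$. Given the $i$-th chord, we work at radius $r=|u_i|$.

*Step 1: $\gamma_i$ is not too close to a removed interval.* Let $J$ be removed. By (H3), (13) and (9), we have $|P_J^xu_i|<r/2$. By (10), we have $|P_J^xu_i-u_i|\le M|g_i-c_Ju_i|/h_J$. Hence

$$h_J\le2M\big(|\gamma_i-c_J|+\zeta_i\big).\tag{14}$$

*Step 2: choice of a pole.* Any interval $J$ that meets $[\gamma_i-9M\zeta_i,\gamma_i]$ is removed. By (14) and $|J|\le\eta h_J$, it satisfies $h_J\le40M^2\zeta_i$, and so $|J|\le\zeta_i$. There are at most $n$ such intervals. We can therefore choose $z$ with

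$$\rho:=\gamma_i-z\in[4M\zeta_i,8M\zeta_i],\qquad \operatorname{dist}(z,E_*)\ge8\zeta_i.$$

By (14), the resolvent $K=R^x_{z,\rho}$ is admissible.

*Step 3: the next chord.* We have $K(u_i+(g_i-\gamma_iu_i)/\rho)=u_i$, so $|Ku_i-u_i|\le r/4$. Thus the derivative of $t\mapsto\Psi_K(tu_i)$ is at least $r^2/2$ on $[1-1/(4M),1]$. At one endpoint $t$ of this interval, $|\Psi_K(tu_i)|\ge r^2/(16M)$.

Also $|Q(tu_i)-tu_i|\le2M^{-3}r$. Hence Lemma 4 applies with $w=tu_i$, $\theta=\lambda_0=1/(64M)$, and one of the two signs. It yields the required chord, with $\gamma_{i+1}=z+\rho/\lambda$.

At the last index, $\zeta_i\le2e^{-2M}$. By (7), $\gamma_i$ is within $\zeta_i$ of some interval $J$, and this interval must be removed. Now (14) gives $h_J\le2M(\eta h_J+2\zeta_i)$. This contradicts $h_J\ge e^{-M}$. ∎

### A.5 Proof of Proposition 2

Let $I$ have class $a$. If $J\ne I$ has class at least $a$, then (5) and (6) give, for $z=c_I\mp h_I$,

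$$h_J\le|c_I-c_J|\le(M+1)|z-c_J|.$$

Thus, for $|x|\le M^Cr$, both maps $P_I^{x,\pm}$ are admissible for every interval of class at least $a$, including $I$ itself.

**Step 1: bounds on the potential.** Let $K=P_I^{x,\pm}$ and $\theta=\eta^{\alpha_3}$. We claim that, for $|w|\le r$,

$$-3\theta r^2\le\Psi_K(Qw)\le\tfrac12|Qw|^2+3\theta r^2.\tag{15}$$

If not, Lemma 4 applies with $(\sigma,\lambda_0)=(-1,\theta)$ or $(1,1+\theta)$. It gives a chord satisfying (13) with $\zeta=\theta^2h_I$ and

$$|\gamma-c_I|=h_I|1-1/\lambda|\in[\theta h_I/2,\ 2h_I/\theta].$$

By (5), $\gamma$ is at distance at least $\theta h_I/4$ from every remaining interval. This exceeds $3M^3\zeta$, contrary to Lemma 5.

**Step 2: an approximate reflection.** Put $S^{x,\pm}=2P_I^{x,\pm}-\mathrm{id}$. By (10), $S^{x,+}$ and $S^{x,-}$ are inverse to each other. By (15), their potentials satisfy

$$|\Psi_{S^{x,\pm}}(v)|\lesssim|v|^2/2\qquad\text{whenever }Qv\approx v.\tag{16}$$

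Write $S=S^{0,+}$ and $\Psi=\Psi_S$. Let $Qw\approx w$ and $y=Sw$. By (12), $Qy\approx y$. The chart $S$ based at $P_Iw$ has the potential

$$v\mapsto\Psi(w+v)-\Psi(w)-\langle y,v\rangle.$$

Use (16) at both bases to estimate $\Psi$ at the points $(w\mp y)/2$. This gives

$$-\tfrac18|w-y|^2\lesssim\Psi\big(\tfrac{w-y}2\big)\lesssim\Psi(w)-\tfrac12\langle y,w+y\rangle+\tfrac18|w+y|^2,$$

$$\Psi(w)+\tfrac12\langle y,y-w\rangle-\tfrac18|y-w|^2\lesssim\Psi\big(\tfrac{w+y}2\big)\lesssim\tfrac18|w+y|^2.$$

Together, these say that

$$|\tau_S(w,0)|\lesssim\tfrac14\big(|w|^2-|y|^2\big).$$

The same argument for $S^{0,-}$, which sends $y$ to $w$, gives $|w|^2\lesssim|y|^2$. Therefore

$$\tau_S(w,0)\approx0,\qquad |Sw|^2\approx|w|^2\qquad\text{whenever }Qw\approx w.\tag{17}$$

**Step 3: proof of (H1).** For arbitrary $w$, take $r=|w|$. By (12) and (17),

$$\tau_{P_I}(w,0)\approx\tau_{P_I}(Qw,0)=\tfrac12\tau_S(Qw,0)\approx0.$$

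The inductive hypothesis also holds for $F(x+\cdot)-\langle Gx,\cdot\rangle$, for every $x$. Taking $x=P_Iw_0$ gives the same bound for $\tau_{P_I}(w_0+w,w_0)$. Thus $P_I$ is $\delta$-linear with $\delta$ small.

**Step 4: proof of (H2).** The map $S$ is now approximately symmetric and linear. If $Qw\approx w$ and $Qw'\approx w'$, then polarization of (17) gives

$$\langle SSw-w,w'\rangle\approx\langle Sw,Sw'\rangle-\langle w,w'\rangle\approx0.$$

By (12), we may take $w'=SSw-w$. Hence $SSw\approx w$, that is, $P_IP_Iw\approx P_Iw$.

Define $\Pi_I=P_IQ$. Then $P_I\Pi_Iv\approx\Pi_Iv$, and $|\Pi_Iv|\le2Mr$ for $|v|\le r$. Moreover, $\Pi_I$ is approximately symmetric, because $P_I$ and $Q$ are approximately symmetric and approximately commute.

**Step 5: proof of (H3).** Let $I'\ne I$ have class $a$. By (5), the symbol of $P_I$ at $c_{I'}$ has modulus at most $\eta$. Lemma 3 then gives $P_I\Pi_{I'}v\approx0$. Since $Q_a=Q-\sum_{a(I)=a}P_IQ$, it follows that $P_IQ_av\approx0$.

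By (12), $QQ_av\approx Q_av$. Hence $P_JQ_av\approx0$ for every removed $J$, and

$$Q_aQ_av=QQ_av-\sum_{a(I)=a}P_IQQ_av\approx Q_av.$$

All errors in Steps 1–5 are bounded by $M^{C'}\eta^{\alpha'}$, where $C'$ and $\alpha'\le1$ are absolute and independent of $b$ and $\alpha_2$. Set $\alpha_2=\alpha'/2$ and $b=\lceil1/\alpha_2\rceil$. Since $\eta\le\exp(-\omega/(48b^4))$, a large $C_1$ ensures that $M^{C'}\eta^{\alpha'}\le\eta^{\alpha_2}$. This closes the induction. ∎

### A.6 Proof of Theorem 3

Lemma 1 gives (3). Fix $J$, and use the error convention with $\eta=\delta_J$. Part (i) follows from (H2). Part (ii) follows from Lemma 3 with $K=G$ and the approximate symmetry of $\Pi_J$. Since $\delta_J\le\exp(-\alpha_2\ell_J/(16b^3))$, the errors $M^C\delta_J^\alpha$ are at most $e^{-\alpha_1\ell_J}$ for a suitable absolute $\alpha_1$.

Now let $a$ be the lowest class minus one, so that no interval remains. Let $|v|\le r$, and suppose that $|Qv|\ge M^3\eta_ar$. Then the chord at $0$ with $u=Qv$ satisfies (13) with $\gamma=0$ and $\zeta=1$. This contradicts Lemma 5, and (iii) follows after decreasing $\alpha_1$ if necessary.

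Finally, (12) gives $\tau_G(v,0)\approx\tau_G(Qv,0)\approx0$. Applying this at every base point proves (4). ∎

## B Details of the basic scheme

### B.1 Proof of Theorem 1

After scaling and translation, assume that $L=1$ and $x^*=0$. Apply Theorem 3 to $F=f$. For $t\in[1/\kappa,1]$, the map $t\,\mathrm{id}-G$ is $1$-Lipschitz. Hence

$$|x_{i+1}|\le\kappa|x_i|.\tag{18}$$

For each $J$, let $N_J$ be the power of two in $[9\ell_J/\omega,18\ell_J/\omega)$. By (3), $N_J\le36n$.

Any $N_J$ consecutive terms of $\varphi$ contain exactly one point in each dyadic interval of length $1/N_J$. So if an interval contains a fraction $q$ of the roots, then any $N_J$ consecutive steps use a root from it at least $qN_J-2$ times. Apply this to the intervals $[c_J-e^{-s},c_J+e^{-s}]$, and integrate over $0\le s\le\ell_J$. By (3), the roots used in these steps satisfy

$$\sum\min\Big\{\ell_J,\log\frac1{|t-c_J|}\Big\}\ge\frac{N_J\omega}3-2\ell_J\ge\ell_J.$$

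In particular, the product of $|t-c_J|$ over these steps is at most $e^{-\ell_J}$.

If step $i$ uses the root $t$, then $tx_{i+1}=tx_i-Gx_i$. Parts (i) and (ii) of Theorem 3, at radius $\kappa|x_i|$, give

$$|\Pi_Jx_{i+1}|\le\kappa|t-c_J|\,|\Pi_Jx_i|+3\kappa^2e^{-\alpha_1\ell_J}|x_i|.$$

Iterating this inequality and using (18), we obtain

$$|\Pi_Jx_{i+N_J}|\le\kappa^{N_J+1}(32n\omega+3N_J)e^{-\alpha_1\ell_J}|x_i|.$$

We have $(N_J+1)\log\kappa\le36\ell_J/C_0$ and $\ell_J\ge\omega/3$. Put $\alpha_0=\alpha_1/36$. For $C_0$ large, it follows that

$$|\Pi_Jx_{i+N_J}|\le\frac{e^{-\alpha_1\ell_J/2}}{2n}|x_i|\le\frac{e^{-\alpha_0\omega N_J}}{2n}|x_i|.$$

By part (iii), $|x|\le2\sum_J|\Pi_Jx|$ for all $x$. Therefore the numbers $y_i=e^{\alpha_0\omega i}|x_i|$ satisfy

$$y_i\le\max_Jy_{i-N_J}\qquad(i\ge36n).$$

For $i<36n$, (18) and $\log\kappa\le\alpha_0\omega$ give $y_i\le e^{72\alpha_0\omega n}|x_0|$. By induction, this bound holds for all $i$. ∎

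### B.2 Proof of Corollary 1

For (i), use the roots of the optimal polynomial (1). Since $\prod_j|t-t_j|/L\le|p(t)|$, Theorem 1 applies with $n=k$ and $\omega=k^{-1}\log(1/\varepsilon)$.

For (ii), choose a point of $[\mu,L]$ in the $i$-th interval, or any point of $[\mu,L]$ if there is none. Use it as a root with multiplicity $\lceil m\omega/\ell_i\rceil$. There are $n\le2m$ roots in total, and the product on $E$ is at most $e^{-m\omega}\le e^{-n\omega/2}$. Now apply Theorem 1 with $\omega/2$ in place of $\omega$. ∎

## C Details of the nested scheme

Let $k=k_E(1/2)$, and let $p$ be an optimal polynomial of the form (1). Define

$$U(s)=\log\big(2p(-e^s)\big),\qquad U'(s)=\sum_{j=1}^k\frac{e^s}{e^s+t_j}.$$

The function $U$ is increasing and strictly convex, with $U\ge\log2$ and $U'\le k$.

We may replace $\mu$ by $\min E$, since this does not increase $B$. Then $\frac12\ge p(\mu)\ge1-\sum_j\mu/t_j$, and hence $U'(\log\mu)\ge1/4$.

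Define $\omega(s)>0$ as the unique solution of

$$2\omega(s)\,U'\big(s+\omega(s)\big)=U(s).\tag{19}$$

Put $c=1/(16C_0)$ and

$$s_0=\log L,\qquad s_{i+1}=s_i-c\,\omega(s_i).$$

Stop at the first index $D$ with $s_D\le\log\mu$. Set $\lambda_i=e^{s_i}$ for $i\le D$, and $\lambda_{D+1}=0$.

### C.1 The number of levels

**Lemma 6.** *We have $D\le C\log B$.*

*Proof.* Write $\omega_i=\omega(s_i)$, $r_i=s_i+\omega_i$ and $W_i=U(r_i)U'(r_i)$. Convexity and (19) give $U(r_i)\le\frac32U(s_i)$.

If $\omega_{i+1}\ge(1+c/2)\omega_i$, then (19) gives $U'(r_i)\ge(1+c/2)U'(r_{i+1})$. Otherwise, $r_i-r_{i+1}\ge c\omega_i/2\ge c\omega_{i+1}/4$, and so

$$U(r_i)-U(r_{i+1})\ge\frac c4\omega_{i+1}U'(r_{i+1})=\frac c8U(s_{i+1})\ge\frac c{12}U(r_{i+1}).$$

In both cases, $r_i>r_{i+1}$ and $W_i\ge(1+c/12)W_{i+1}$.

We have $W_0\le Ck^2\log(2\kappa)$, while $W_i\ge(\log2)/4$ as long as $s_i>\log\mu$. The bound on $D$ follows. ∎

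### C.2 One level

Fix $1\le i\le D+1$, and write $\lambda=\lambda_i$ and $\lambda'=\lambda_{i-1}$. For $\psi\in\mathcal F(E+\lambda)$ with minimizer $z^*$, let

$$Y(z)=\arg\min_y\Big\{\psi(y)+\tfrac12(\lambda'-\lambda)|y-z|^2\Big\}.$$

The function in braces belongs to $\mathcal F(E+\lambda')$. By the implicit function theorem, $z-Y(z)$ is the gradient of a function in $\mathcal F(\xi(E))$ with minimizer $z^*$, where

$$\xi(t)=\frac{t+\lambda}{t+\lambda'}.$$

We have $\xi([\mu,L])\subset[\nu,1]$, with $\nu=\lambda/\lambda'$ if $i\le D$ and $\nu=1/2$ if $i=D+1$.

**Lemma 7.** *There are $N\le Ck$ mixing parameters $\beta_j\in[1,1/\nu]$, independent of $\psi$, such that the steps $z\leftarrow z+\beta_j(Y(z)-z)$ reduce $|z-z^*|$ by a factor of at least four.*

*Proof.* If $\nu\ge1/(16k)$, take $\beta_j=1$. Each step then contracts by the factor $1-\nu$.

Otherwise $i\le D$. Write $\omega=\omega(s_{i-1})$, so that $\log(1/\nu)=c\omega>\log(16k)$. In particular, $\omega\ge4$. Put

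$$\Lambda=\lambda'e^\omega,\qquad V=U'(\log\Lambda)\ge\tfrac14,\qquad q(\xi)=(\xi-1)^{\lceil V\rceil}\prod_{t_j<2\Lambda}\big(\xi-\xi(t_j)\big).$$

Each root $t_j<2\Lambda$ contributes at least $1/3$ to $V$. Hence $n=\deg q\le8V\le8k$. All factors of $q$ have modulus at most one on $\xi(E)$. We claim that

$$|q(\xi(t))|\le e^{-\omega V}\qquad(t\in E).$$

For $t\ge\Lambda$, this follows from $1-\xi(t)\le e^{-\omega}$.

For $t\le\Lambda$, we use $|\xi(t)-\xi(t_j)|\le|t-t_j|/(t_j+\lambda')$. By (19),

$$\prod_{j=1}^k\frac{|t-t_j|}{t_j+\lambda'}=\frac{|p(t)|}{p(-\lambda')}\le e^{-2\omega V}.$$

Each omitted root $t_j\ge2\Lambda$ satisfies

$$\frac{t_j-t}{t_j+\lambda'}\ge1-\frac{2\Lambda}{t_j+\Lambda}\ge\exp\Big(-\frac{4\Lambda}{t_j+\Lambda}\Big).$$

The product of the omitted factors is therefore at least $e^{-4V}$. Thus $|q(\xi(t))|\le e^{-2\omega V+4V}\le e^{-\omega V}$, as claimed.

Consequently, $|q|\le e^{-n\omega/8}$ on $\xi(E)$. Moreover,

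$$\omega/8=2C_0\log(1/\nu)\ge C_0\log(2n/\nu).$$

Theorem 1, applied with the roots of $q$, gives the result in $O(n)$ steps. ∎

### C.3 Proof of Theorem 2

At level $0$, the spectrum lies in $[L,2L]$. The gradient step in Algorithm 1 therefore contracts by the factor $1/3$.

Suppose that level $i-1$ halves the error. At level $i$, use the $N_i=N$ parameters of Lemma 7. The inner loop returns a point $y$ with

$$|y-Y(z)|\le2^{-T_i}|z-Y(z)|\le2^{-T_i}|z-z^*|.$$

Each exact step is $1/\nu$-Lipschitz and fixes $z^*$. Let $R$ be the initial distance to $z^*$. After $N$ steps, the computed and exact iterates differ by at most $N2^{-T_i}(2/\nu)^NR$. This is at most $R/4$ if

$$T_i=\lceil N\log_2(4/\nu)\rceil+2.$$

With this choice, level $i$ also halves the error.

For $i\le D$, (19) and $U'\ge1/4$ give $\log(1/\nu)\le2U(\log L)\le Ck\log(2\kappa)$. Hence each level makes at most $N_iT_i\le Ck^3\log(2\kappa)\le B^C$ calls to the level below it. By Lemma 6, one call at level $D+1$ costs at most $B^{C\log B}$ gradient evaluations. We repeat it $\lceil\log_2(1/\varepsilon)\rceil$ times.

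Each level stores a bounded number of vectors. A gradient at level $0$ consists of one gradient of $f$ and linear terms determined by the stored centers. The memory is therefore $O(\log B)$ vectors. ∎

## D Proof of Proposition 1

We use a smoothed maximum of coordinates, a standard construction for lower bounds [16]. Let $\Delta$ be the probability simplex in $\mathbb R^n$, let $v=(2,4,\dots,2n)$, and define

$$f(x)=\tfrac12|x|^2+\max_{g\in\Delta}\Big\{\langle g,x\rangle-\frac{\langle g,v\rangle+|g|^2/2}{\kappa-1}\Big\}.$$

Then $\nabla f(x)=x+\operatorname{Proj}_\Delta((\kappa-1)x-v)$. The Jacobian of a projection onto a polytope is an orthogonal projector almost everywhere. So the Hessian spectrum lies in $\{1,\kappa\}$ almost everywhere.

Suppose that $x$ is supported on the first $j$ coordinates. Every coordinate of $(\kappa-1)x-v$ beyond the $(j+1)$-st is then smaller than the $(j+1)$-st by at least two. The projection vanishes on those coordinates. Hence, after $j$ gradients, a span method started at $0$ is supported on the first $j$ coordinates.

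Since $\kappa=n(n+1)$, direct substitution shows that $x_i^*=-2(n+1-i)/\kappa$. For $j\le n/4$, the squared relative error is therefore at least

$$\frac{\sum_{i\le n-j}i^2}{\sum_{i\le n}i^2}\ge\Big(1-\frac jn\Big)^3\ge\frac{27}{64}>\frac14.\qquad∎$$

## E Limitations

The spectral condition is required on all of $\mathbb R^d$. The methods use $E$ to set their parameters, and the analysis assumes exact arithmetic. The theorems concern the schemes of Section 3 and say nothing about the global behavior of Min-AM itself. The absolute constants are large, so no practical speedup is claimed. When $k_E(1/2)$ is a fixed positive power of $\kappa$, the bound of Theorem 2 is weaker than the usual $O(\sqrt\kappa)$ bound.
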